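# Dimension-free semidefinite bounds for sampled probabilistic constraints with random right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear program with a joint probabilistic constraint on $m$ random right-hand sides is commonly solved by sampling $n$ scenarios and applying integer programming. We add one semidefinite constraint to the extended formulation of Luedtke, Ahmed and Nemhauser. The resulting relaxation is valid for arbitrary data. For a fixed risk level and $n=\tilde\Omega(m)$ independent scenarios from any normal distribution, we prove that with high probability it loses no more than is lost by lowering each right-hand side by a constant number of standard deviations. The constant is explicit and depends on neither $m$ nor the covariance. The same holds under a Poincaré inequality, and hence, up to a universal factor, for all log-concave distributions. For normal distributions, polynomially many such relaxations attain any fixed relative accuracy. In contrast, on independent normal instances with polynomially many scenarios, all globally valid cuts from $m^{\alpha}$ rows, for fixed $\alpha<1$, together with $\exp(m^\alpha)$ nodes of branching on scenarios and single rows, leave a constant relative gap.

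**Keywords** Stochastic programming · Probabilistic constraints · Mixing set · Semidefinite programming · Branch-and-cut

**Mathematics Subject Classification** 90C11 · 90C15 · 90C22

## 1 Introduction

We study the problem

$$\min\{cx : x\in X,\ P\{Tx\ge \xi\}\ge 1-\epsilon\},$$

where $X$ is a convex set, $T$ is a deterministic matrix with $m\ge2$ rows, $\xi$ is a random vector with distribution function $F$, and $\epsilon\in(0,1)$. The usual computational approach replaces $\xi$ by equally likely scenarios $\xi^1,\dots,\xi^n$. With $F_n$ denoting their empirical distribution function, one then solves

$$\mathrm{OPT}=\inf\{cx: x\in X,\ Tx\in G\},\qquad G=\{v\in\mathbb R^m: F_n(v)\ge 1-\epsilon\}. \tag{1}$$

Lower bounds on OPT are needed to prove optimality in (1), and also to obtain statistical bounds for the original problem [2].

Luedtke, Ahmed and Nemhauser [1] showed that (1) is NP-hard and derived strong formulations by treating one row at a time. These solved large sampled instances with $\epsilon\le0.1$. On an instance with only 50 rows, however, the final gap rose to 44% as $\epsilon$ increased. The authors proposed relaxations involving several rows as a remedy.

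Such relaxations were developed in [3–6]. Further single-row results appear in [7,8], Lagrangian and quantile bounds in [9,10], and a survey in [11]. To our knowledge, no polynomial-size relaxation that is valid for all data has been shown to stay accurate on sampled instances as $m$ grows. The true feasible region is convex when $\xi$ is log-concave [12], but this gives no certificate for the sample at hand. We provide such a certificate under two assumptions.

(A1) The scenarios are independent copies of $\xi$, and $c$, $X$ and $T$ do not depend on them.

(A2) Each $\xi_j$ is a $\sigma_j$-Lipschitz function, $\sigma_j>0$, of a random vector $y$ that satisfies the Poincaré inequality $\operatorname{Var}f(y)\le E|\nabla f(y)|^2$ for all Lipschitz $f$. The density of $y$ is positive and continuous on an open convex set and zero elsewhere.

Every normal vector with positive variances satisfies A2, with $\sigma_j$ the standard deviation of $\xi_j$. By the recent proof of the Kannan–Lovász–Simonovits conjecture [13], so does every log-concave vector with positive variances, with $\sigma_j$ a universal multiple of the standard deviation.

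The first three results below hold with high probability under A1, for fixed $\epsilon,\delta$ and $n\ge C(\epsilon,\delta)\,m\log^8m$.

* Under A2, our bound is at least the value of (1) after each right-hand side is lowered by $(\tau_\epsilon+\delta)\sigma_j$, where
$$\tau_\epsilon=\operatorname{artanh}(\sqrt\epsilon)/\sqrt\epsilon$$
(Theorem 1). For $\epsilon=0.05$, $0.5$ and $0.9$, $\tau_\epsilon$ is about $1.02$, $1.25$ and $1.92$.
* For independent rows with continuous log-concave distribution functions, every point of the relaxation has risk at most $1-e^{-\epsilon/(1-\epsilon)}+\delta$ without any shift (Theorem 2).
* For every normal distribution, a disjunction with polynomially many terms reduces the shift in each row to $\delta$ times the larger of its standard deviation and its safety margin (Theorem 3).
* On independent normal instances with $m\le n\le m^{O(1)}$, the remedy proposed in [1] fails as $m\to\infty$. For fixed $\alpha<1$, global cuts from $m^\alpha$ rows and $\exp(m^\alpha)$ nodes of branching on scenarios and single rows leave an error of order $\sqrt{\log m}$ standard deviations per row (Theorem 4).

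The relaxation is a lifting in the style of Lovász and Schrijver [14]. The contribution lies in its dual certificates, which we construct from a wave equation. The use of finite propagation speed in spectral estimates goes back to [15]. The scalar case of our key inequality (12), without its error term, is the bound of Friedman and Tillich [16] on the distance between two sets. Poincaré inequalities were used to certify moments of samples in [17], but controlling a maximum of $m$ rows through moments calls for a degree that grows with $m$. The threshold variables of [1] allow us to work in degree two.

Section 2 defines the relaxation and Sect. 3 analyzes it. Section 4 treats normal distributions, Sect. 5 proves the lower bound, and Sect. 6 lists what remains open.

## 2 The semidefinite relaxation

Let $p=\lfloor\epsilon n\rfloor$. Sort the values of row $j$ as $h_{j1}\ge\dots\ge h_{jn}$, and let $i(j,k)$ be the scenario in position $k$. The extended formulation of [1] describes $G$ as the projection of

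$$v_j+\sum_{k=1}^p(h_{jk}-h_{j,k+1})w_{jk}\ge h_{j1}\qquad j=1,\dots,m \tag{2}$$

$$w_{j1}\ge\dots\ge w_{jp},\qquad z_{i(j,k)}\ge w_{jk}\qquad j=1,\dots,m,\ k=1,\dots,p \tag{3}$$

$$\sum_{i=1}^nz_i=p \tag{4}$$

with $w$ and $z$ binary. Here $z_i=1$ means that scenario $i$ is discarded. Writing (4) as an equation does not change the projection.

Let SDP be the system consisting of (2) and the following conditions on a unit vector $\mathbf e$ and vectors $\mathbf s_i$, $\mathbf w_{jk}$:

$$\begin{aligned}
&\langle \mathbf s_i,\mathbf e\rangle=|\mathbf s_i|^2=1-z_i,\qquad \textstyle\sum_i\mathbf s_i=(n-p)\mathbf e,\\
&\langle \mathbf w_{jk},\mathbf w_{jl}\rangle=\langle \mathbf e,\mathbf w_{jl}\rangle=w_{jl},\qquad \langle \mathbf s_{i(j,k)},\mathbf w_{jl}\rangle=0\qquad 1\le k\le l\le p.
\end{aligned}\tag{5}$$

These are linear equations in a positive semidefinite Gram matrix of order $1+n+mp$. Let $Q$ be the projection of SDP onto $v$, and let

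$$\mathrm{LB}=\inf\{cx:x\in X,\ Tx\in Q\}.$$

It is convenient to index by thresholds. Set $\mathbf w_{j0}=\mathbf e$ and $\mathbf w_{jk}=0$ for $k>p$. For real $t$, let $\mathbf w_j(t)=\mathbf w_{jk}$ with $k=|\{i:\xi^i_j\ge t\}|$, and let $g_j(t)=|\mathbf w_j(t)|^2=\langle\mathbf w_j(t),\mathbf e\rangle$.

**Lemma 1** *For arbitrary scenarios, $G\subseteq Q$. Every solution of SDP satisfies the linear relaxation of (2)–(4) and has the following properties.*

(a) *If $\xi^i_j\ge t$, then $\langle\mathbf s_i,\mathbf w_j(t)\rangle=0$.*

(b) *There is a random variable $V_j\ge h_{j,p+1}$ with $P\{V_j<t\}=g_j(t)$ for all $t$ and $EV_j\le v_j$.*

*Proof* A binary solution gives the scalar solution $\mathbf e=1$, $\mathbf s_i=1-z_i$, $\mathbf w_{jk}=w_{jk}$. In any solution of (5), the Cauchy–Schwarz inequality gives $z_i,w_{jk}\in[0,1]$, and (4) is immediate. The identities

$$|\mathbf w_{jk}-\mathbf w_{j,k+1}|^2=w_{jk}-w_{j,k+1},\qquad |\mathbf e-\mathbf s_{i(j,k)}-\mathbf w_{jk}|^2=z_{i(j,k)}-w_{jk}$$

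give (3). Property (a) restates the last equation of (5). For (b), let $V_j=h_{jk}$ with probability $w_{j,k-1}-w_{jk}$ for $k=1,\dots,p+1$, where $w_{j0}=1$ and $w_{j,p+1}=0$. Then (2) says exactly that $EV_j\le v_j$. □

*Example 1* Let $n=4$ and $p=2$. Take one row for each of the six pairs of scenarios, with value 1 on the pair and 0 elsewhere, and minimize $\sum_jv_j$. The optimum is 5. The point with all variables equal to $1/2$ lies in every single-row convex hull and has value 3.

In SDP, average the Gram matrix of $\mathbf e,\mathbf s_i,\mathbf w_{j2}$ over permutations of the scenarios. For $j=\{i,i'\}$, the vector $\mathbf u=\mathbf s_i+\mathbf s_{i'}-\mathbf e$ is then orthogonal to $\mathbf e$ and has $|\mathbf u|^2=1/3$. Since $\langle \mathbf w_{j2}-w_{j2}\mathbf e,\mathbf u\rangle=-w_{j2}$, we get $w_{j2}^2\le w_{j2}(1-w_{j2})/3$. Thus $w_{j2}\le1/4$ and $\mathrm{LB}\ge4.5$. □

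## 3 Strength of the relaxation

In Sects. 3 and 4 we assume A1, fix $\epsilon,\delta\in(0,1)$, and write $\omega=\epsilon/(1-\epsilon)$. The constant $C$ and the constants in $O(\cdot)$ depend only on $\epsilon$ and $\delta$. We always take $n\ge Cm\log^8m$. An event holds *with high probability* (w.h.p.) if it fails with probability at most

$$\exp\big(-n/(Cm\log^7m)\big)\le 1/m.$$

After enlarging $C$ we may intersect $m^{O(1)}$ such events, or $\exp(O(m\log m))$ of them if $n\ge Cm^2\log^8m$. By the Vapnik–Chervonenkis inequality for orthants, for any $\theta>0$ depending only on $\epsilon$ and $\delta$, w.h.p.

$$\sup_v|F_n(v)-F(v)|\le\theta. \tag{6}$$

Our certificates are a vector form of the second moment method. A *test family* consists of pairs $(j_a,t_a)$ and square integrable functions $\varphi_a$ of the random outcome, $a=1,\dots,D$, with means $\pi_a>0$, such that

* $\varphi_a=0$ almost surely on the event $\{\xi_{j_a}<t_a\}$, and
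* the vector $\psi$ with $\psi_a=(\varphi_a-\pi_a)/\sqrt{\pi_a}$ has covariance matrix $\Gamma\preceq I$.

The functions $\varphi_a$ may take negative values. Given a solution of SDP, write $\mathbf w_a=\mathbf w_{j_a}(t_a)$ and

$$\bar{\mathbf w}=\sum_a\pi_a\mathbf w_a,\qquad \bar g=\sum_a\pi_a|\mathbf w_a|^2=\langle\bar{\mathbf w},\mathbf e\rangle,\qquad \mathcal V=E\Big|\sum_a(\varphi_a-\pi_a)\mathbf w_a\Big|^2,$$

where the vectors are held fixed in the expectation.

**Lemma 2** *Fix a test family, and let $\eta\in(0,1)$ and $B\ge1$ satisfy $P\{|\psi|^2>B\}\le\eta$. Let $q$ be the fraction of scenarios with $|\psi|^2>B$. With probability at least $1-2(D+1)e^{-n\eta^2/(10B)}$, every solution of SDP satisfies*

$$\bar g\le\sqrt{\omega(\mathcal V+\eta\bar g)}+\frac{q|\bar{\mathbf w}|+2\sqrt{\eta\bar g}}{1-\epsilon}. \tag{7}$$

*Proof* Let $\hat\psi=\psi\,\mathbf 1\{|\psi|^2\le B\}$. Then $E\hat\psi\hat\psi^\top\preceq\Gamma$. Since $E\psi=0$, the Cauchy–Schwarz inequality gives $|E\hat\psi|\le\sqrt\eta$.

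The vector $(1,\hat\psi)$ has squared norm at most $2B$ and second moment matrix at most $2I$. Its centered outer product therefore has norm at most $2B$ and variance at most $4B$. By the matrix Bernstein inequality [18], with the stated probability its empirical second moment matrix is within $\eta$ of its mean in operator norm. On this event

$$\Big|\frac1n\sum_i\hat\psi^i\Big|\le2\sqrt\eta,\qquad \frac1n\sum_i\hat\psi^i(\hat\psi^i)^\top\preceq\Gamma+\eta I. \tag{8}$$

Take any solution of SDP, and let $W$ be the matrix with columns $\sqrt{\pi_a}\mathbf w_a$. Its squared Frobenius norm is $\bar g$, and $\operatorname{tr}W\Gamma W^\top=\mathcal V$.

If scenario $i$ is not truncated, then $\bar{\mathbf w}+W\hat\psi^i=\sum_a\varphi_a^i\mathbf w_a$. Only indices with $\xi^i_{j_a}\ge t_a$ occur in this sum, so it is orthogonal to $\mathbf s_i$ by Lemma 1(a). If scenario $i$ is truncated, the inner product with $\mathbf s_i$ is at most $|\bar{\mathbf w}|$. With $\beta=1-p/n$, averaging and using (5) gives

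$$q|\bar{\mathbf w}|\ge\beta\bar g+\beta\Big\langle\mathbf e,W\frac1n\sum_i\hat\psi^i\Big\rangle+\frac1n\sum_i\langle\mathbf s_i-\beta\mathbf e,W\hat\psi^i\rangle.$$

By (5), $\frac1n\sum_i|\mathbf s_i-\beta\mathbf e|^2=\beta(1-\beta)$. Hence (8) and the Cauchy–Schwarz inequality yield

$$\beta\bar g\le q|\bar{\mathbf w}|+2\sqrt{\eta\bar g}+\sqrt{\beta(1-\beta)(\mathcal V+\eta\bar g)}.$$

Dividing by $\beta\ge1-\epsilon$ proves (7). □

### 3.1 General dependence

We need an operator that reduces the variance of a function while enlarging its support only by a bounded distance. The next lemma provides one. It is classical in substance [15,16], and we include a proof for our setting.

**Lemma 3** *Let $\nu$ be the law of $y$ in A2. For each $\tau\ge0$ there is a linear operator $A_\tau$ on $L^2(\nu)$ with the following properties.*

(a) *$EA_\tau f=Ef$ and $\operatorname{Var}A_\tau f\le \operatorname{Var}f/\cosh^2\tau$.*

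(b) *If $\chi$ is 1-Lipschitz and $f=0$ a.e. on $\{\chi<0\}$, then $A_\tau f=0$ a.e. on $\{\chi<-\tau\}$.*

*Proof* Let $H$ be the closure of the bounded Lipschitz functions in the weighted Sobolev norm $(\int f^2+|\nabla f|^2\,d\nu)^{1/2}$. Multiplication by a bounded Lipschitz function preserves $H$. Let $L$ be the self-adjoint operator of the closed form $\int|\nabla f|^2d\nu$ on $H$. Then $L1=0$, and by A2, $L\ge1$ on functions of mean zero. Define

$$A_\tau=\frac{\cos(\tau\sqrt{L-1})}{\cosh\tau}.$$

The numerator multiplies constants by $\cosh\tau$ and is a contraction on functions of mean zero. This proves (a).

For $f$ in the domain of $L$, let $u(t)=\int_0^t\cos(s\sqrt{L-1})f\,ds$. Then $u\in C^1(\mathbb R;H)\cap C^2(\mathbb R;L^2)$, and $u''=u-Lu$ with $u(0)=0$ and $u'(0)=f$. Let $\chi_0=\min\{\tau+1,\max\{0,-\chi\}\}$, and for $\alpha>0$ set

$$\mathcal E(t)=\int e^{\alpha\chi_0}\big(u'^2+|\nabla u|^2+u^2\big)\,d\nu.$$

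Since $\int e^{\alpha\chi_0}u'Lu\,d\nu=\int\nabla(e^{\alpha\chi_0}u')\cdot\nabla u\,d\nu$, we have

$$\mathcal E'(t)=\int e^{\alpha\chi_0}\big(4uu'-2\alpha u'\,\nabla\chi_0\cdot\nabla u\big)\,d\nu\le(2+\alpha)\mathcal E(t).$$

It follows that

$$\cosh^2\tau\int e^{\alpha(\chi_0-\tau)}(A_\tau f)^2d\nu\le e^{2\tau}\int e^{\alpha\chi_0}f^2d\nu,$$

and by density this holds for all $f\in L^2(\nu)$. If $f$ vanishes on $\{\chi<0\}$, the right side does not depend on $\alpha$. Letting $\alpha\to\infty$ shows that $A_\tau f$ vanishes a.e. on $\{\chi_0>\tau\}=\{\chi<-\tau\}$. □

We measure violation by the convex function

$$\rho(v)=E\max_j\frac{(\xi_j-v_j)_+}{\sigma_j}, \tag{9}$$

which is familiar from integrated chance constraints [19]. A *selector* is a vector $\lambda$ of measurable functions $\lambda_j(y)\ge0$ with $\sum_j\lambda_j\le1$. Each selector defines an affine function

$$\ell_\lambda(v)=\sum_jE\big[\lambda_j(\xi_j-v_j)/\sigma_j\big],$$

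and $\rho=\max_\lambda\ell_\lambda$. Let $b_\epsilon=\epsilon\tau_\epsilon$.

**Lemma 4** *Assume A1 and A2.*

(a) *If $n\ge Cm\log^8m$ and $\lambda$ is a fixed selector, then w.h.p. $\ell_\lambda\le b_\epsilon+\delta$ on $Q$.*

(b) *If $n\ge Cm^2\log^8m$, then w.h.p. $\rho\le b_\epsilon+2\delta$ on $Q$.*

*Proof* By shifting and scaling rows, assume $E\xi_j=0$ and $\sigma_j=1$. The Poincaré inequality implies $P\{\pm\xi_j>t\}\le3e^{-t}$ [20]. Let $\gamma=\delta/4$, and let $R=O(\log m)$ be the least multiple of $\gamma$ with $3me^{-R}\le\gamma(1-\epsilon)$. Then $E\max_j(\xi_j-R)_+\le\gamma$.

Also $P\{\xi_j<-R\}\le(1-\epsilon)/2$. By Hoeffding's inequality, w.h.p. $h_{j,p+1}\ge-R$ for all $j$. We work on this event, so that $g_j(t)=0$ for $t\le-R$.

*Discretization.* Let $\zeta_j=\min\{R,\gamma\lfloor\xi_j/\gamma\rfloor\}$, so that $\xi_j\le\zeta_j+\gamma+(\xi_j-R)_+$. For $t\le R$, Lemma 1(b) gives

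$$t-v_j\le E(t-V_j)_+=\int_0^\infty g_j(t-\tau)\,d\tau\le\gamma\sum_{0\le l<2R/\gamma}g_j(t-l\gamma).$$

For $a=(j,t)$ with $t\in\gamma\mathbb Z\cap[-R,R]$, let $\lambda_a=\lambda_j\mathbf 1\{\zeta_j=t\}$ and $\pi_a=E\lambda_a$. Discard the indices with $\pi_a=0$. There remain $D=O(m\log m)$ indices, and

$$\ell_\lambda(v)\le2\gamma+\gamma\sum_{0\le l<2R/\gamma}\bar g(l\gamma),\qquad\text{where }\ \bar g(\tau)=\sum_{a=(j,t)}\pi_a\,g_j(t-\tau). \tag{10}$$

*The test family.* Fix $\tau=l\gamma$ and put $\kappa=1/\cosh^2\tau$. For $a=(j,t)$ let

$$\varphi_a=A_\tau\lambda_a,\qquad (j_a,t_a)=(j,t-\tau).$$

Since $\lambda_a$ vanishes on $\{\xi_j<t\}$, Lemma 3(b) shows that $\varphi_a$ vanishes on $\{\xi_j<t_a\}$. Apply Lemma 3(a) coordinatewise and use $\sum_a\lambda_a\le1$. For any vectors $\mathbf u_a$ this gives

$$E\Big|\sum_a(\varphi_a-\pi_a)\mathbf u_a\Big|^2\le\kappa\Big(\sum_a\pi_a|\mathbf u_a|^2-\Big|\sum_a\pi_a\mathbf u_a\Big|^2\Big). \tag{11}$$

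With scalar $\mathbf u_a$, (11) gives $\Gamma\preceq I$. So we have a test family, and its quantity $\bar g$ is $\bar g(\tau)$. With $\mathbf u_a=\mathbf w_a$, (11) gives $\mathcal V\le\kappa\bar g(1-\bar g)$, because $\bar g\le|\bar{\mathbf w}|$. Note also that $|\bar{\mathbf w}|\le1$.

Let $\eta=(\gamma(1-\epsilon)/(20R))^2$ and $B=D/\eta$. Markov's inequality verifies the hypothesis of Lemma 2, and $q\le2\eta$ except with probability $e^{-2n\eta^2}$. As $B/\eta^2=O(m\log^7m)$, w.h.p. (7) holds for all $2R/\gamma$ values of $\tau$. It yields

$$\bar g-\sqrt{\kappa\omega\,\bar g(1-\bar g)}\le\frac{5\sqrt\eta}{1-\epsilon}=\frac{\gamma}{4R}. \tag{12}$$

The left side is convex in $\bar g$. It vanishes at $g_0=\kappa\omega/(1+\kappa\omega)$, where its derivative is $1/(2-2g_0)\ge1/2$. Hence

$$\bar g(\tau)\le\frac{\omega}{\omega+\cosh^2\tau}+\frac\gamma{2R}.$$

Substitute this in (10) and compare the sum with an integral:

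$$\ell_\lambda(v)\le4\gamma+\int_0^\infty\frac{\omega\,d\tau}{\omega+\cosh^2\tau}=\delta+\int_0^1\frac{\epsilon\,ds}{1-\epsilon s^2}=\delta+b_\epsilon,$$

where $s=\tanh\tau$. This proves (a).

*The uniform bound.* Every $v\in Q$ has $v_j\ge-R$. Delete the rows with $v_j>R$, and round the other coordinates up to multiples of $\gamma$ to obtain $v'$. Let $\lambda$ be a selector, zero on the deleted rows, that maximizes $\ell_\lambda(v')$. Then

$$\rho(v)\le\ell_\lambda(v')+2\gamma\le\ell_\lambda(v)+2\gamma.$$

At most $(2R/\gamma+2)^m$ selectors are needed, and they do not depend on the sample. Applying (a) to all of them proves (b). □

For a fixed optimization problem, a minimax argument replaces this union bound.

**Lemma 5** *Let $\rho_1,\dots,\rho_r$ be functions of the form (9), for possibly different distributions satisfying A2. If $\max_k\rho_k>b$ on a convex set $Y$, then there are corresponding selectors $\lambda^1,\dots,\lambda^r$ with $\max_k\ell_{\lambda^k}\ge b$ on $Y$.*

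*Proof* The selectors form a weakly compact convex set in $L^2$. So for each $k$ the functions $\ell_\lambda$ form a compact convex set of affine functions. The convex hull of the union of these $r$ sets is compact. By Sion's minimax theorem it contains a function that is at least $b$ throughout $Y$. This function is a convex combination of some $\ell_{\lambda^1},\dots,\ell_{\lambda^r}$. □

**Theorem 1** *Assume A1 and A2, and let $u=(\tau_\epsilon+\delta)(\sigma_1,\dots,\sigma_m)$.*

(a) *If $n\ge Cm\log^8m$, then w.h.p.*

$$\inf\{cx:x\in X,\ Tx+u\in G\}\le\mathrm{LB}\le\mathrm{OPT}.$$

(b) *If $n\ge Cm^2\log^8m$, then w.h.p. every $v\in Q$ satisfies $v+u\in G$ and $F(v+u)\ge1-\epsilon$.*

*Proof* Let $\delta'=\epsilon\delta/4$ and $\theta=\epsilon\delta/(2\tau_\epsilon+2\delta)$. If $\rho(v)\le b_\epsilon+2\delta'$, then Markov's inequality gives

$$1-F(v+u)\le\frac{b_\epsilon+2\delta'}{\tau_\epsilon+\delta}=\epsilon-\theta.$$

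On the event (6), this implies $v+u\in G$. Part (b) now follows from Lemma 4(b).

For (a), let $c^*=\inf\{cx:x\in X,\ \rho(Tx)\le b_\epsilon+2\delta'\}$ and $Y=\{Tx:x\in X,\ cx<c^*\}$. The set $Y$ is convex and does not depend on the sample. By Lemma 5, some fixed selector has $\ell_\lambda\ge b_\epsilon+2\delta'$ on $Y$. By Lemma 4(a), w.h.p. $\ell_\lambda\le b_\epsilon+\delta'$ on $Q$. Thus $Q\cap Y=\emptyset$ and $\mathrm{LB}\ge c^*$. The first paragraph shows that $c^*$ is at least the infimum in (a), and Lemma 1 gives $\mathrm{LB}\le\mathrm{OPT}$. □

**Corollary 1** *Let every $\xi_j$ have positive variance. If $\xi$ is normal, Theorem 1 holds with $\sigma_j=\sqrt{\operatorname{Var}\xi_j}$. If $\xi$ is log-concave, it holds with $\sigma_j=C_0\sqrt{\operatorname{Var}\xi_j}$, where $C_0$ is a universal constant.*

*Proof* Write $\xi=E\xi+Ay$, where $y$ is log-concave with mean zero and identity covariance. Row $j$ of $A$ has norm $\sqrt{\operatorname{Var}\xi_j}$. In the normal case $y$ is standard normal and satisfies A2. In general, [13, Theorem 1.1] states that $\operatorname{Var}f(y)\le C_0^2E|\nabla f(y)|^2$ for every such $y$, in every dimension. So $y/C_0$ satisfies A2. □

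This is our only use of the preprint [13].

### 3.2 Independent rows

Independent normal rows gave the hardest instances in [1]. For such rows, a different test family shows that no shift is needed.

**Theorem 2** *Assume A1, and let the $\xi_j$ be independent with continuous log-concave distribution functions $F_j$. If $n\ge Cm\log^8m$, then w.h.p. every $v\in Q$ satisfies*

$$F(v)\ge\exp\Big(-\frac{\epsilon}{1-\epsilon}-\delta\Big).$$

*Proof* Let $\gamma,\eta\in(0,1)$ be small constants. Set $o_0=0$ and $o_k=(\gamma/m)(1+\gamma)^{k-1}$, and let $K=O(\log m)$ be the first index with $o_K\ge2\omega$. Choose $t_{jk}$ with $F_j(t_{jk})=1/(1+o_k)$. Define

$$M_{j0}=1,\qquad M_{jk}=(1+o_k)\mathbf 1\{\xi_j<t_{jk}\}.$$

Then $EM_{jk}M_{jl}=1+o_k$ for $k\le l$. So the increments $M_{jk}-M_{j,k-1}$ have mean zero and variance $\pi_k=o_k-o_{k-1}$, and they are uncorrelated over all $j$ and $k$. On $\{\xi_j<t_{jk}\}$ the increment equals $\pi_k$. Therefore

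$$\varphi_{jk}=\pi_k-(M_{jk}-M_{j,k-1})$$

is a test family with $\Gamma=I$ and $\mathcal V=\bar g$.

Since $\pi_k\ge\gamma^2/m$, the variable $|\psi|^2$ is a sum of $m$ independent terms, each with mean $K$ and bounded by $O(m\log m)$. By Chernoff's bound, some $B=O(m\log^2m)$ has $P\{|\psi|^2>B\}\le\eta/(6m)$. A second application gives $q\le\eta/m$ except with probability $2^{-n\eta/m}$. As $|\bar{\mathbf w}|^2\le mo_K\bar g$, Lemma 2 shows that w.h.p.

$$\sqrt{\bar g}\le\sqrt{\omega(1+\eta)}+\frac{\eta\sqrt{o_K}+2\sqrt\eta}{1-\epsilon}.$$

Thus $\bar g\le\omega+\gamma$ when $\eta$ is small.

By Hoeffding's inequality, w.h.p. $V_j\ge h_{j,p+1}\ge t_{jK}$ for all $j$. Let $k_j<K$ be the number of indices $k$ with $V_j<t_{jk}$. Then $\bar g=\sum_jEo_{k_j}$, and

$$1/F_j(V_j)-1\le o_{k_j+1}\le(1+\gamma)o_{k_j}+\gamma/m.$$

The function $1/F_j$ is convex and nonincreasing. By Jensen's inequality and $EV_j\le v_j$,

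$$-\log F(v)\le\sum_j\big(1/F_j(v_j)-1\big)\le(1+\gamma)(\omega+\gamma)+\gamma,$$

which is at most $\omega+\delta$ for small $\gamma$. □

As $\delta\to0$, the guaranteed risks for $\epsilon=0.05$, $0.1$ and $0.3$ are about $0.051$, $0.105$ and $0.349$, for every $m$.

## 4 Arbitrary accuracy for normal distributions

Let $\xi$ be normal with means $\mu_j$, standard deviations $\sigma_j>0$ and arbitrary correlations. Define

$$\Psi(v)_j=v_j+\delta\max\{\sigma_j,\ v_j-\mu_j\}.$$

The shift in Theorem 1 is already relatively small for rows with a large safety margin $v_j-\mu_j$. The remaining rows fall into a bounded number of highly correlated groups, and conditioning on one row from each group makes their Lipschitz constants small. A related clustering is used in [21] to sparsify Gaussian suprema.

**Theorem 3** *From the scenarios, the mean and the covariance matrix, one can construct sets $Q_1,\dots,Q_N$ whose union contains $G$ for every choice of scenarios. Each set is defined by lower bounds on $v$ and $O(1)$ systems of the form SDP. Let $\mathrm{LB}^*=\inf\{cx:x\in X,\ Tx\in\bigcup_kQ_k\}$. If A1 holds and $\xi$ is normal as above, then:*

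(a) *If $n\ge Cm\log^8m$, then w.h.p. $N=m^{O(1)}$, the construction takes polynomially many arithmetic operations, and*

$$\inf\{cx:x\in X,\ \Psi(Tx)\in G\}\le\mathrm{LB}^*\le\mathrm{OPT}.$$

(b) *If $n\ge Cm^2\log^8m$, then w.h.p. every $v\in\bigcup_kQ_k$ satisfies $\Psi(v)\in G$ and $F(\Psi(v))\ge1-\epsilon$.*

*Proof* Standardize the rows, so that $\xi_j=\langle a_j,y\rangle$ with $|a_j|=1$ and $y$ standard normal. Let $\Phi$ be the standard normal distribution function. Choose $0<\theta<(1-\epsilon)/8$ with

$$\Phi\big(\Phi^{-1}(1-\epsilon-6\theta)+\delta/2\big)\ge1-\epsilon+\theta, \tag{13}$$

and put

$$b=b_{1-\theta}+1,\qquad t=b/\theta,\qquad\gamma=\delta/(2+2t),\qquad M=2t/\delta.$$

Call a set of rows *separated* if $|a_j-a_{j'}|>\gamma$ for any two of its members. By Slepian's inequality, the probability that $k$ separated rows are all at most $M$ is no greater than the same probability for $k$ standard normals with common correlation $1-\gamma^2/2$. The latter tends to zero as $k\to\infty$. Choose $K\ge1$ so that it is less than $1-\epsilon-\theta$ for $k=K+1$. Finally, choose $M'>0$ with $2K\Phi(-M')\le\theta$, and let $\theta_1=\theta/(2M'/\gamma+2)^K$.

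*Construction.* A *core* is a separated set $S$, possibly empty, such that at least $n-p$ scenarios have $\xi^i_j\le M$ for all $j\in S$. Row $j$ is *near* if $|a_j-a_r|\le\gamma$ for some $r\in S$, and we let $r(j)$ be the least such $r$. The other rows are *far*.

For $l\in(\gamma\mathbb Z)^S$, *cell* $l$ is the event that $l_r\le\xi_r<l_r+\gamma$ for all $r\in S$. A cell is *heavy* if it contains at least $\theta_1n$ scenarios, and *light* otherwise. On cell $l$ define

$$\xi'_j=\xi_j-\xi_{r(j)}+l_{r(j)}\ \text{ for near }j,\qquad \xi'_j=\xi_j\ \text{ for far }j.$$

Then $\xi_j-\gamma\le\xi_j'\le\xi_j$. Let $Q(S,l)$ be the relaxation of Sect. 2 for the modified scenarios in cell $l$, at risk level $1-\theta$.

A set $\mathcal A$ of heavy cells is *admissible* if its cells and the light cells together contain at least $n-p-\theta n$ scenarios. Our list consists of the sets

$$Q(S,\mathcal A)=\{v: v_j\ge M\text{ for far }j,\ \ v\in Q(S,l)\text{ for }l\in\mathcal A\},$$

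for all cores $S$ and admissible $\mathcal A$.

*Claim 3.1* These sets cover $G$.

Given $v\in G$, let $S$ be a maximal separated subset of $\{j:v_j<M\}$. Then $S$ is a core, and $v_j\ge M$ for far $j$. Let $\mathcal A$ consist of the heavy cells in which $v$ satisfies at least a fraction $\theta$ of the scenarios. The other heavy cells contain at most $\theta n$ satisfied scenarios, so $\mathcal A$ is admissible. Since $\xi'\le\xi$, Lemma 1 gives $v\in Q(S,l)$ for all $l\in\mathcal A$.

*Claim 3.2* W.h.p. every core has at most $K$ rows, and the cells of every admissible $\mathcal A$ have total probability at least $1-\epsilon-5\theta$.

Assume (6) with tolerance $2^{-K}\theta\theta_1$. Subsets of cores are cores, so the choice of $K$ gives the first assertion.

By inclusion–exclusion, the empirical and true probabilities of a box in at most $K$ coordinates differ by at most $\theta\theta_1$. Hence at most $2\theta n$ scenarios lie outside $[-M',M']^S$. The light cells meeting this box contain at most $\theta n$ scenarios. So the cells of $\mathcal A$ contain at least $(1-\epsilon-4\theta)n$ scenarios. There are at most $1/\theta_1$ of these cells, which proves the claim.

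On this event $N\le(m+1)^K2^{1/\theta_1}$. The cores can be listed in polynomial time by adding one row at a time.

Now fix a separated $S$ with $|S|\le K$, and condition on the cell of each scenario. The scenarios in a heavy cell are independent, and their $y$ is a standard normal vector conditioned on a convex set. This law satisfies the Poincaré inequality with constant 1 by the Brascamp–Lieb inequality [22]. Thus $\xi'$ satisfies A2, with Lipschitz constant $\gamma$ for near rows and 1 for far rows. Let $\rho_l$ be the resulting function (9).

*Claim 3.3* Let the cells of $\mathcal A$ have total probability at least $1-\epsilon-5\theta$. If $v_j\ge M$ for far $j$ and $\rho_l(v)\le b$ for all $l\in\mathcal A$, then $F(\Psi(v))\ge1-\epsilon+\theta$.

By Markov's inequality, in each cell of $\mathcal A$ the following holds with conditional probability at least $1-\theta$:

$$\xi_j\le v_j+\gamma t+\gamma=v_j+\delta/2\ \text{ for all near }j,\qquad \xi_j\le v_j+t\le v_j+\delta v_j/2\ \text{ for all far }j.$$

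So the event that $\xi_j\le\Psi(v)_j-\delta/2$ for all $j$ has probability at least $1-\epsilon-6\theta$. Its $\delta/2$-neighborhood in $y$-space is contained in $\{\xi\le\Psi(v)\}$. The Gaussian isoperimetric inequality and (13) prove the claim.

For (b), apply Lemma 4(b), with risk $1-\theta$ and accuracy $1/2$, to each heavy cell of each such $S$. This involves $m^{O(1)}$ events, each with at least $\theta_1n$ scenarios. It gives $\rho_l\le b$ on $Q(S,l)$. Claims 3.2 and 3.3 and (6) then prove (b).

For (a), let

$$c^*=\inf\{cx:x\in X,\ F(\Psi(Tx))\ge1-\epsilon+\theta\} \tag{14}$$

and $Y_S=\{Tx:x\in X,\ cx<c^*,\ (Tx)_j\ge M\text{ for far }j\}$. If $\mathcal A$ is as in Claim 3.3, then $\max_{l\in\mathcal A}\rho_l>b$ on the convex set $Y_S$. Lemma 5 provides selectors, depending only on $S$ and $\mathcal A$, with $\max_{l}\ell_{\lambda^l}\ge b$ on $Y_S$.

These selectors are fixed under our conditioning. So Lemma 4(a) gives $\ell_{\lambda^l}\le b-1/2$ on $Q(S,l)$, w.h.p. for all $m^{O(1)}$ triples $(S,\mathcal A,l)$. Hence no $Q(S,\mathcal A)$ meets $Y_S$, and $\mathrm{LB}^*\ge c^*$. Together with (6) and Claim 3.1, this proves (a). □

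**Corollary 2** *Assume A1 and $\epsilon<1/2$. Let $\xi$ be normal with nonnegative means and positive variances, and let $X$ be closed under multiplication by scalars greater than one. If $n\ge Cm\log^8m$, then w.h.p. polynomially many semidefinite relaxations give a bound with $\mathrm{LB}^*\le\mathrm{OPT}\le(1+\delta)\mathrm{LB}^*$.*

*Proof* Let $s=\min\{1,\Phi^{-1}(1-\epsilon)/2\}>0$, and apply Theorem 3 with accuracy $s\delta$. If $x$ is feasible in (14) and $v=Tx$, then $\Psi(v)_j\ge\mu_j+2s\sigma_j$. This forces $v_j-\mu_j\ge s\sigma_j$, and hence $\Psi(v)\le(1+\delta)v$. By (6), $(1+\delta)x$ is feasible in (1). So $\mathrm{OPT}\le(1+\delta)c^*\le(1+\delta)\mathrm{LB}^*$. □

## 5 Limits of multi-row relaxations

For a set $R$ of rows, let $E_R$ be the set of $(v,w,z)$, with $w$ and $z$ binary, that satisfy (4) and the constraints (2)–(3) of the rows in $R$. Define the *$k$-row closure*

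$$P^k=\bigcap_{|R|\le k}\operatorname{conv}(E_R).$$

It satisfies every inequality that can be derived from $k$ rows and the cardinality constraint. The inequalities of [1] hold already on $P^1$.

A *leaf* is a product $Z\times B_1\times\dots\times B_m$, where $Z$ is a convex set of vectors $z$ and $B_j$ is a convex set of vectors $(v_j,w_{j1},\dots,w_{jp})$. A *tree* is a finite family of leaves covering all binary solutions of (2)–(4). Its *$k$-row bound* is the infimum of the objective over the points of $P^k$ that lie in some leaf.

This model allows branching on any variable, on arbitrary linear disjunctions in $z$, and on arbitrary linear disjunctions within a row. It does not include local cuts that combine rows with the branching constraints on $z$. For other lower bounds on general trees, see [23].

**Theorem 4** *Fix $\epsilon,\alpha\in(0,1)$ and let $m\le n\le m^{O(1)}$. Let all $\xi^i_j$ be independent standard normal, and consider $\min\{\sum_jv_j:v\in G\}$. With probability tending to one as $m\to\infty$,*

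$$\mathrm{OPT}\ge(1-o(1))\,m\sqrt{2\log m},$$

*while for $k\le m^\alpha$ every tree with at most $\exp(m^\alpha)$ leaves has $k$-row bound at most*

$$\big(1-\epsilon(1-\sqrt\alpha)+o(1)\big)\,m\sqrt{2\log m}.$$

*Proof* We first bound OPT. Fix $\gamma\in(0,1)$ and let $t=(1-\gamma)\sqrt{2\log m}$. For given sets of at least $\gamma m$ rows and of $n-p$ scenarios, all corresponding entries are at most $t$ with probability at most $\exp(-\gamma(1-\epsilon)nm\Phi(-t))$. There are at most $4^n$ pairs of sets, and $m\Phi(-t)\to\infty$. So with probability tending to one, every $v\in G$ has fewer than $\gamma m$ coordinates at most $t$.

By Hoeffding's inequality, with probability tending to one we also have $v_j\ge h_{j,p+1}\ge\Phi^{-1}(1-\epsilon)-1$ for all $j$. Letting $\gamma\to0$ proves the first assertion.

For the second, fix $\alpha'\in(\alpha,1)$ and $0<\theta<\theta_1<\theta_2<\epsilon$. Put

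$$v^-=\sqrt{2\alpha'\log m},\qquad v^+=\sqrt{2\log m},\qquad r=\lceil m^{\alpha'}\rceil,\qquad q=\Phi(-v^-)=\Theta\Big(\frac{m^{-\alpha'}}{\sqrt{\log m}}\Big).$$

Let $U_j=\{i:\xi^i_j>v^-\}$ and $U_0=\{i:\max_j\xi^i_j>v^+\}$. By the inequalities of Chernoff and Markov, with probability tending to one:

* $|U_j|\le2nq$ for all $j\ge1$;
* each scenario lies in at most $2mq$ of the sets $U_1,\dots,U_m$;
* $|U_0|=o(n)$.

Fix such a sample and any tree with at most $\exp(m^\alpha)$ leaves.

Choose a set $J$ of $r$ rows and a set $I$ of $\lceil\theta_2n\rceil$ scenarios uniformly at random. Put row $j$ in the *low state* $v_j=v^-$ if $j\in J$, and in the *high state* $v_j=v^+$ otherwise. In either state, let $w_{jl}=1$ exactly when $h_{jl}>v_j$. The set $I\cup U_0\cup\bigcup_{j\in J}U_j$ has at most $\theta_2n+o(n)\le p$ elements. Extend it to a $p$-element set and let $z$ be its indicator.

This is a random binary solution of (2)–(4), so some leaf contains it with probability at least $\exp(-m^\alpha)$. Condition on this event, and let $\bar z\in Z$ be the conditional mean of $z$.

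*Claim 4.1* The set $N_0=\{i:\bar z_i<\theta\}$ has $O(m^\alpha)$ elements.

By Markov's inequality, $|I\cap N_0|\le\theta_1|N_0|$ has conditional probability at least $1-\theta/\theta_1$. By Hoeffding's inequality for sampling without replacement, its unconditional probability is at most $\exp(-2(\theta_2-\theta_1)^2|N_0|)$. Comparing the two proves the claim.

Call row $j$ *free* if both of its states have positive conditional probability and $U_j\cap N_0=\emptyset$.

*Claim 4.2* All but $o(m)$ rows are free.

At most $r$ rows are always low. If $l$ rows are always high, then $(1-l/m)^r\ge\exp(-m^\alpha)$, so $l\le m^{1+\alpha}/r=o(m)$. Finally, at most $2mq|N_0|=o(m)$ of the sets $U_j$ meet $N_0$.

For each free row, define $(\bar v_j,\bar w_j)$ as $\theta$ times the low state plus $1-\theta$ times the high state. Give any other row the low state if it is always low, and the high state otherwise. Every state used belongs to $B_j$, so $(\bar v,\bar w,\bar z)$ lies in the leaf.

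*Claim 4.3* $(\bar v,\bar w,\bar z)\in P^k$.

Let $|R|\le k$, and let $U$ be the union of the sets $U_j$ over the free rows in $R$. Then $|U|\le2nqk=o(n)$. Since $\sum_i\bar z_i\le\epsilon n$, the set

$$N_1=\{i\notin U\cup N_0:\bar z_i\le(1+\epsilon)/2\}$$

has $\Omega(n)$ elements. Let $d_i=1-\bar z_i$ on $U$, $d_i=-\Delta$ on $N_1$, and $d_i=0$ elsewhere, with $\Delta=o(1)$ chosen so that $\sum_id_i=0$. Define

$$z^-=\bar z+d,\qquad z^+=\bar z-\frac\theta{1-\theta}\,d.$$

Because $\bar z_i\ge\theta$ on $U\cup N_1$, for large $m$ both vectors lie in the integral polytope $\{z\in[0,1]^n:\sum_iz_i=p\}$. Both equal 1 wherever $\bar z$ does. This includes $U_0$ and the sets $U_j$ of rows that are always low. In addition, $z^-=1$ on $U$.

Write $z^-$ and $z^+$ as convex combinations of vertices of this polytope. Pair the vertices for $z^-$ with the low state of all free rows, and those for $z^+$ with the high state. Keep the other rows in their assigned states. All resulting points belong to $E_R$. Since $\bar z=\theta z^-+(1-\theta)z^+$, our point is a convex combination of them. This proves the claim.

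The $k$-row bound is therefore at most

$$\sum_j\bar v_j\le\big(1-\theta(1-\sqrt{\alpha'})+o(1)\big)\,mv^+.$$

Letting $\theta\to\epsilon$ and $\alpha'\to\alpha$ completes the proof. □

On the same instances, with $n\ge Cm\log^8m$, Theorem 1 gives $\mathrm{LB}\ge\mathrm{OPT}-(\tau_\epsilon+\delta)m$ w.h.p. Thus the relative gap of one semidefinite program tends to zero, while that of multi-row branch-and-cut remains at least $\epsilon(1-\sqrt\alpha)-o(1)$.

## 6 Concluding remarks

On the instances of Theorem 4, cuts from small groups of rows cannot close the gap at any fixed risk level. A semidefinite constraint on the same variables uses all rows at once. Under A1 and A2, with a nearly linear sample, its error per row is bounded independently of $m$. The distribution enters only the analysis of SDP, so the computed bound remains valid if the assumptions fail.

We report no computations. The matrix in SDP is large, the exponent in Theorem 3 grows very quickly as $\delta\to0$, and Theorem 4 is asymptotic, so it does not rule out useful multi-row cuts for moderate $m$. Our certificates use only $O(\log m)$ thresholds per row, which suggests a route to smaller relaxations.

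Two questions remain open. The first is whether Theorem 3 extends to all log-concave distributions. The second is whether there is an analogue for a random matrix $T$, where the threshold variables behind Lemma 1(a) are no longer available.

## References

1. Luedtke, J., Ahmed, S., Nemhauser, G.L.: An integer programming approach for linear programs with probabilistic constraints. Math. Program. **122**, 247–272 (2010)
2. Luedtke, J., Ahmed, S.: A sample approximation approach for optimization with probabilistic constraints. SIAM J. Optim. **19**, 674–699 (2008)
3. Küçükyavuz, S.: On mixing sets arising in chance-constrained programming. Math. Program. **132**, 31–56 (2012)
4. Vielma, J.P., Ahmed, S., Nemhauser, G.L.: Mixed integer linear programming formulations for probabilistic constraints. Oper. Res. Lett. **40**, 153–158 (2012)
5. Zhao, M., Huang, K., Zeng, B.: A polyhedral study on chance constrained program with random right-hand side. Math. Program. **166**, 19–64 (2017)
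6. Kılınç-Karzan, F., Küçükyavuz, S., Lee, D.: Joint chance-constrained programs and the intersection of mixing sets through a submodularity lens. Math. Program. **195**, 283–326 (2022)
7. Abdi, A., Fukasawa, R.: On the mixing set with a knapsack constraint. Math. Program. **157**, 191–217 (2016)
8. Davarnia, D., Rahimian, H.: A unifying convexification framework for chance-constrained programs with finite support via bilinear formulations over a simplex. arXiv:2510.15861 (2025)
9. Ahmed, S., Luedtke, J., Song, Y., Xie, W.: Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. Math. Program. **162**, 51–81 (2017)
10. Xie, W., Ahmed, S.: On quantile cuts and their closure for chance constrained optimization problems. Math. Program. **172**, 621–646 (2018)
11. Küçükyavuz, S., Jiang, R.: Chance-constrained optimization under limited distributional information: a review of reformulations based on sampling and distributional robustness. arXiv:2101.08746 (2022)
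12. Prékopa, A.: Stochastic Programming. Kluwer, Dordrecht (1995)
13. Bizeul, P., Klartag, B., Lehec, J.: Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474 (2026)
14. Lovász, L., Schrijver, A.: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. **1**, 166–190 (1991)
15. Cheeger, J., Gromov, M., Taylor, M.: Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. J. Differential Geom. **17**, 15–53 (1982)
16. Friedman, J., Tillich, J.-P.: Laplacian eigenvalues and distances between subsets of a manifold. J. Differential Geom. **56**, 285–299 (2000)
17. Kothari, P.K., Steinhardt, J., Steurer, D.: Robust moment estimation and improved clustering via sum of squares. In: STOC 2018, pp. 1035–1046 (2018)
18. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
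19. Klein Haneveld, W.K., van der Vlerk, M.H.: Integrated chance constraints: reduced forms and an algorithm. Comput. Manag. Sci. **3**, 245–269 (2006)
20. Bobkov, S., Ledoux, M.: Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Related Fields **107**, 383–400 (1997)
21. De, A., Nadimpalli, S., O'Donnell, R., Servedio, R.A.: Sparsifying suprema of Gaussian processes. arXiv:2411.14664 (2024)
22. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22**, 366–389 (1976)
23. Dey, S.S., Dubey, Y., Molinaro, M.: Lower bounds on the size of general branch-and-bound trees. Math. Program. **198**, 539–559 (2023)
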